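# Stochastic Convex Optimization: Gaussian-Width Oracle Bounds under Local Growth in Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Lin and Yang showed that a Euclidean local growth condition with constant $c$ and exponent $\theta$ reduces the cost of stochastic convex optimization to $\widetilde O(c^2G^2\log(1/\delta)/\epsilon^{2(1-\theta)})$, where $G$ bounds every stochastic subgradient. We allow growth in an arbitrary norm, and assume only that the second moment matrix of the stochastic subgradient is dominated by a known matrix $\Sigma$. We replace $G^2\log(1/\delta)$ by $\omega^2+\tau^2\log(1/\delta)$, where $\omega$ and $\tau$ are the Gaussian width and the radius of the unit ball in the metric of $\Sigma$. There is no further dependence on the dimension $d$. If $\Sigma$ dominates only the covariance and the mean subgradients are bounded, the same result holds with an additive term that is polynomial in $d$ and polylogarithmic in the other parameters. For $\theta<1$ and growth on the initial sublevel set, the bound is optimal for every norm and every $\Sigma$ up to a factor depending only on $\theta$, provided $\epsilon$ is small enough and $\delta\le1/(8d)$. The results concern oracle complexity with known parameters; the methods are not computationally efficient in general.

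## 1. Introduction

We study the problem
$$\min_{w\in\mathcal K}F(w),$$
where $\mathcal K\subseteq\mathbb R^d$ is closed and convex, and the convex function $F$ is accessed through stochastic subgradients. No smoothness is assumed.

The local growth condition (LGC) asks that each nearly optimal $w$ lie within distance $c(F(w)-F_*)^\theta$ of the solution set. Suppose it holds in the Euclidean norm, the initial gap is at most $\epsilon_0$, and every stochastic subgradient satisfies $\|g\|_2\le G$. The method ASSG-c of Xu, Lin and Yang (2017, Theorem 1) then finds a $2\epsilon$-optimal point with probability $1-\delta$ using
$$O\big(K\rho^2G^2\log(K/\delta)\big),\qquad \rho=\frac{c}{\epsilon^{1-\theta}},\quad K=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil, \tag{1}$$
oracle calls.

This bound describes the sublevel set by a radius and the noise by a magnitude. It ignores the shape of both. We ask what the complexity is when the growth is measured in an arbitrary norm $\|\cdot\|$ and the oracle satisfies only $\mathbb E[gg^\top]\preceq\Sigma$. The answer involves
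$$\omega=\mathbb E\|Z\|_*\quad(Z\sim N(0,\Sigma)),\qquad \tau^2=\max_{\|u\|\le1}u^\top\Sigma u. \tag{2}$$

- **Theorem 1** replaces $G^2\log(K/\delta)$ in (1) by $\omega^2+\tau^2\log(K/\delta)$. If $\theta<1$ and the growth holds on the initial sublevel set, $K$ disappears. The theorem also contains (1) as a special case.
- **Theorem 2** keeps this leading term when $\Sigma$ bounds only the covariance. The Lipschitz constant then enters through logarithms, in an additive term $\widetilde O(d^5)$.
- **Theorem 3** proves the lower bound $\Omega(\rho^2(\omega^2+\tau^2\log(1/\delta)))$ for every norm, $\Sigma$ and $\theta$, when $\rho\omega\ge100\sqrt d$ and $\delta\le1/(8d)$.

For example, take $\ell_1$ growth and $\Sigma=I$. Our factor is $O(\log(d/\delta))$. The assumption allows $g=\pm\sqrt d\,e_i$ with $i$ uniform, so a bound expressed through $\mathbb E\|g\|_2^2$ or $\mathbb E\|g\|_\infty^2$ pays a factor $d$. For nuclear-norm growth on $n\times n$ matrices, the corresponding factors are $O(n+\log(1/\delta))$ and $n^2$. Special norms like these may also admit tailored truncation rules. Our contribution is a sharp bound for all norms.

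## 2. Related Work

**Growth conditions.** Restarting under uniform convexity, including non-Euclidean setups, was analyzed by Juditsky and Nesterov (2014). Ramdas and Singh (2013) identified the optimal exponent of $\epsilon$. Xu, Lin and Yang (2017), building on Yang and Lin (2018), required growth only locally, and Liu et al. (2018) adapted to an unknown exponent. Avetisyan et al. (2026) give a recent treatment of restarted mirror descent in $\ell_p$ norms. These guarantees depend on a norm of the stochastic subgradient.

**Finer noise models.** Nazin et al. (2019) analyzed truncated mirror descent under finite variance. Zhang et al. (2026) proved heavy-tailed nonsmooth rates in which an effective dimension and $\log(1/\delta)$ add. We therefore do not regard the additive confidence term in the Euclidean case of Theorem 1 as new.

Marsden et al. (2025) made the dependence on the Lipschitz constant logarithmic by using cutting planes. With a minimizer in a Euclidean ball of radius $R$, they need $\widetilde O(d\tau^2R^2/\epsilon^2+d)$ calls for noise that is sub-exponential at scale $\tau$ in each direction, and $\widetilde O(d\sigma^2R^2/\epsilon^2+d)$ calls for variance $\sigma^2$. Our leading factor satisfies $\omega^2\le d\tau^2$ and can be far smaller, although our additive term is larger.

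**Mean estimation and chaining.** For estimating a mean from independent samples in a general norm, bounds of Gaussian-width type are due to Lugosi and Mendelson (2019) and Bartl and Mendelson (2025). In optimization, the distribution being sampled changes with every query.

Our proof uses the following ideas from the literature.

- Bounded influence functions are combined with Gaussian perturbations in Catoni and Giulini (2017).
- Chaining is combined with relative entropy in Audibert and Bousquet (2007), and with exponential weights in Gaillard and Gerchinovitz (2015).
- A telescoping sum is replaced by one randomly chosen, reweighted term in Rhee and Glynn (2015).

We apply the last device to Talagrand's chains. This lets a single exponential-weights method, with a single step size, handle all scales. Theorem 2 couples that method to the center-of-gravity method (Levin, 1965; Newman, 1965), through the exponential families that also underlie the entropic barrier (Bubeck and Eldan, 2015).

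## 3. Preliminaries

Let $\mathcal B$ be the unit ball of $\|\cdot\|$. Distances to sets are measured in this norm unless stated otherwise.

**Assumption 1.** $F$ is convex and continuous on $\mathcal K$, with minimum $F_*$ attained on a nonempty set $\mathcal K_*$. We know $w_0\in\mathcal K$ with $F(w_0)-F_*\le\epsilon_0$. A call at $w\in\mathcal K$ uses fresh randomness and returns a vector $g$ whose mean $h(w)$ satisfies $F(u)\ge F(w)+\langle h(w),u-w\rangle$ for all $u\in\mathcal K$.

We say that $F$ obeys the **LGC at level $\bar\epsilon$**, with $c>0$ and $\theta\in(0,1]$, if
$$\operatorname{dist}(w,\mathcal K_*)\le c(F(w)-F_*)^\theta\quad\text{whenever }w\in\mathcal K,\ F(w)-F_*\le\bar\epsilon. \tag{3}$$

The noise is described by a known class $\mathcal M$ of positive semidefinite matrices, of one of two types.

- **(a)** The norm is arbitrary, $\mathcal M=\{M\succeq0:M\preceq\Sigma\}$ for some $\Sigma\succ0$, and $\omega,\tau$ are given by (2).
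- **(b)** The norm is Euclidean and $\mathcal M=\{M\succeq0:\operatorname{tr}M\le\omega^2,\ M\preceq\tau^2I\}$, where $0<\tau\le\omega\le\sqrt d\,\tau$. Here we put $\Sigma=\tau^2I$.

Type (a) is our main subject. Type (b) with $\omega=\tau=G$ covers the setting of (1). Write $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$. For both types, $|u|_\Sigma\le\tau$ on $\mathcal B$ and $\tau^2/2\le\omega^2\le d\tau^2$.

**Assumption 2.** At every query point, $\mathbb E[gg^\top]\in\mathcal M$.

**Assumption 3.** At every query point, $\operatorname{Cov}(g)\in\mathcal M$ and $\|h(w)\|_*\le G$.

Each upper bound uses only one of Assumptions 2 and 3. The first lemma is the localization argument of Yang and Lin (2018), which works in any norm.

**Lemma 1.** *Under (3), $F(w)-F_*\le e$ with $e>0$ implies $\operatorname{dist}(w,\mathcal K_*)\le ce/\min\{e,\bar\epsilon\}^{1-\theta}$.*

*Proof.* Put $a=\min\{e,\bar\epsilon\}$. If the gap of $w$ is at most $a$, apply (3). Otherwise let $w_*$ be a nearest minimizer, and choose $t\in(0,1)$ so that $w'=w_*+t(w-w_*)$ has gap $a$. Convexity gives $a\le te$. The triangle inequality gives $t\operatorname{dist}(w,\mathcal K_*)\le\operatorname{dist}(w',\mathcal K_*)\le ca^\theta$. ∎

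We use relative entropy for probability measures on compact sets, and also for pairs of such measures. For single measures let $\mathsf D=\mathrm{KL}$. For pairs, given $\alpha>0$, let
$$\mathsf D\big((p,\mu)\,\|\,(p',\mu')\big)=\mathrm{KL}(p\|p')+\alpha\,\mathrm{KL}(\mu\|\mu').$$
The next lemma is the projection inequality of Csiszár (1975).

**Lemma 2.** *Let $\mathcal P$ be convex and weakly compact, and let $Q\in\mathcal P$ satisfy $\mathsf D(Q\|R)<\infty$. Then $\mathsf D(\cdot\|R)$ has a unique minimizer $\Pi(R)$ on $\mathcal P$, and $\mathsf D(Q\|\Pi(R))\le\mathsf D(Q\|R)$.*

*Proof.* Existence and uniqueness follow from lower semicontinuity and strict convexity. Put $P=\Pi(R)$ and $P_t=(1-t)P+tQ$. Then
$$(1-t)\mathsf D(P\|R)+t\mathsf D(Q\|R)=\mathsf D(P_t\|R)+(1-t)\mathsf D(P\|P_t)+t\mathsf D(Q\|P_t).$$
Since $\mathsf D(P_t\|R)\ge\mathsf D(P\|R)$, we get $\mathsf D(Q\|P_t)\le\mathsf D(Q\|R)$. Let $t\downarrow0$ and use lower semicontinuity. ∎

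We need two more elementary facts. Let $[y]_I$ be the point of the closed interval $I$ nearest to $y$, and let $[y]=[y]_{[-1,1]}$. If $[-\frac12,\frac12]\subseteq I\subseteq[-\frac32,\frac32]$, then
$$\exp(\pm[y]_I)\le1\pm y+y^2\qquad(y\in\mathbb R). \tag{4}$$
This holds because $e^z\le1+z+z^2$ for $z\le3/2$, and clipping to $I$ or $-I$ does not increase $1+z+z^2$.

Next, suppose $Y_t$ is adapted, $b_t$ is predictable, and $\mathbb E[e^{Y_t}\mid\text{past}]\le e^{b_t}$. Markov's inequality for the exponential supermartingale gives
$$\Pr\Big(\sum_{t\le T}Y_t>\sum_{t\le T}b_t+L\Big)\le e^{-L}. \tag{5}$$

## 4. Main Results

### 4.1. A prior for the unit ball

Our methods represent a point as the mean of a distribution, which may put mass outside $\mathcal B$.

**Lemma 3.** *There is a universal constant $C_0\ge1$ with the following property. For either type of $\mathcal M$, there is a probability measure $\pi$ on a compact set $\mathcal V\subseteq\{v:|v|_\Sigma\le C_0\sqrt d\,\tau\}$ such that every $u\in\mathcal B$ is the mean of a probability measure $q_u$ satisfying*
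$$\mathrm{KL}(q_u\|\pi)\le H:=C_0\frac{\omega^2}{\tau^2},\qquad \sup_{M\in\mathcal M}\mathbb E_{q_u}[v^\top Mv]\le C_0\tau^2. \tag{6}$$

Call a probability measure on $\mathcal V$ *admissible* if it satisfies the second inequality in (6).

### 4.2. Bounded second moments

Throughout, $0<\epsilon\le\epsilon_0/2$, $\bar\epsilon\in[\epsilon,\epsilon_0]$ and $\delta\in(0,1/2)$. The quantities $\rho$ and $K$ are as in (1). The outer loop follows the shrinking-ball scheme of ASSG-c.

**Algorithm 1 (restarts).** Put $\epsilon_k=\epsilon_0/2^k$. For $k=1,\dots,K$:

1. Set $D_k=c\epsilon_{k-1}/\min\{\epsilon_{k-1},\bar\epsilon\}^{1-\theta}$, $\gamma_k=\epsilon_k/D_k$ and $\delta_k=\delta/(2(K-k+1)^2)$.
2. Set $X=\{x\in\mathcal B:w_{k-1}+D_kx\in\mathcal K\}$ and $f(x)=F(w_{k-1}+D_kx)/D_k$.
3. Run an inner method on $(f,X)$ with accuracy $\gamma_k$ and failure probability $\delta_k$. If it returns $\hat x$, set $w_k=w_{k-1}+D_k\hat x$.

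The oracle for $F$ is also an oracle for $f$, with the same moments.

**Algorithm 2 (clipped exponential weights, with inputs $\gamma,\delta$).** If $\gamma\ge\tau$, return $0$. Otherwise set
$$L=\log(2/\delta),\qquad \kappa=\frac{\gamma}{4C_0\tau^2},\qquad T=\Big\lceil\frac{2(H+2L)}{\kappa\gamma}\Big\rceil.$$
Let $\mathcal P$ consist of the admissible measures with mean in $X$, and let $p_1=\Pi(\pi)$. For $t=1,\dots,T$:

1. Query the mean $x_t$ of $p_t$ and receive $g_t$.
2. Set $\tilde p_t(dv)\propto\exp(-[\kappa\langle g_t,v\rangle])\,p_t(dv)$ and $p_{t+1}=\Pi(\tilde p_t)$.

Return the average of $x_1,\dots,x_T$.

**Theorem 1.** *Let Assumptions 1 and 2 and the LGC (3) hold. Algorithm 1 with inner Algorithm 2 achieves $F(w_K)-F_*\le\epsilon$ with probability at least $1-\delta$. Its number of oracle calls is*
$$O\left(K\,\frac{c^2\big(\omega^2+\tau^2\log(K/\delta)\big)}{\epsilon^{2(1-\theta)}}\right), \tag{7}$$
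*with a universal constant. If $\theta<1$ and $\bar\epsilon=\epsilon_0$, the number is*
$$O_\theta\left(\frac{c^2\big(\omega^2+\tau^2\log(1/\delta)\big)}{\epsilon^{2(1-\theta)}}\right), \tag{8}$$
*with a constant depending only on $\theta$.*

### 4.3. Bounded covariance

Assumption 2 restricts the mean subgradient as well as the noise. The next result separates the two. Its inner method, Algorithm 3, is described in Section 7.

**Theorem 2.** *Let Assumptions 1 and 3 and the LGC (3) hold. Algorithm 1 with inner Algorithm 3 achieves $F(w_K)-F_*\le\epsilon$ with probability at least $1-\delta$. Its number of calls is bounded by (7), or by (8) when $\theta<1$ and $\bar\epsilon=\epsilon_0$, plus*
$$O\big(Kd^5\log^7(2+d+G/\tau+\tau\rho+K/\delta)\big).$$

For $\theta<1$, the additional term is negligible as $\epsilon\to0$ with the other parameters fixed. We have not optimized its exponents.

### 4.4. A lower bound

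**Theorem 3.** *Fix any norm, any class of type (a), and any $c>0$ and $\theta\in(0,1]$. Suppose $\rho\omega\ge100\sqrt d$ and $\delta\le1/8$. Consider a randomized algorithm that makes at most $T$ calls. Suppose it returns an $\epsilon$-optimal point with probability at least $1-\delta$ on every instance satisfying Assumptions 1 and 2 and the LGC at all levels. Then, for a universal constant $c_0>0$:*

1. *$T\ge c_0\rho^2\tau^2\log(1/\delta)$.*
2. *If $\omega^2\ge2^{12}\tau^2\log(2d)$, then also $T\ge c_0\rho^2\omega^2$.*

*In particular, $T=\Omega(\rho^2(\omega^2+\tau^2\log(1/\delta)))$ whenever $\delta\le1/(8d)$. For the remaining $\delta\le1/8$, this bound holds up to a factor $O(\log(2d))$.*

## 5. Proof of Lemma 3

**Type (a).** Take a $\frac12$-net of $\mathcal B$ with at most $5^d$ points, and multiply it by $2$ to obtain $\mathcal N\subseteq2\mathcal B$. Comparing support functions shows that $\mathcal B\subseteq\operatorname{conv}\mathcal N$. Both inequalities in (6) are preserved by mixtures, so it suffices to treat $u\in\mathcal N$.

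We use the majorizing measure theorem (Talagrand, 2014, Chapter 2). It states that a finite set $\mathcal N$ has subsets $\mathcal N_k$ with $|\mathcal N_k|\le2^{2^k}$ such that
$$\max_{u\in\mathcal N}\sum_{k\ge0}2^{k/2}\min_{u'\in\mathcal N_k}|u-u'|_\Sigma\le C\,\mathbb E\max_{u\in\mathcal N}\langle Z,u\rangle,$$
where $C$ is universal. Here the right side is at most $2C\omega$.

Let $k_0\ge0$ be the least integer with $2^{k_0}\ge\omega^2/\tau^2$, so that $2^{k_0}\le2\omega^2/\tau^2$. Let $k_1\ge k_0$ be the least integer with $2^{k_1}\ge3d$. Since $5^d\le2^{3d}$, we may take $\mathcal N_{k_1}=\mathcal N$.

Let $u_k$ be a point of $\mathcal N_k$ nearest to $u$ in $|\cdot|_\Sigma$. Put $\Delta_{k_0}=u_{k_0}$ and $\Delta_k=u_k-u_{k-1}$ for $k_0<k\le k_1$. By the triangle inequality, for a universal $C'$,
$$\sum_k\Delta_k=u,\qquad |\Delta_k|_\Sigma\le4\tau,\qquad \sum_k2^{k/2}|\Delta_k|_\Sigma\le C'\omega. \tag{9}$$

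Define
$$\lambda=\frac{2^{k_0/2}}{16\tau}\in\Big[\frac{\omega}{16\tau^2},\frac{\omega}{8\tau^2}\Big],\qquad a_k=\lambda2^{-k/2}|\Delta_k|_\Sigma.$$
Then $\sum_ka_k\le\frac14\sum_{j\ge0}2^{-j/2}<1$. Let $q_u$ put mass $a_k$ at $v_k=\Delta_k/a_k$ for each nonzero $\Delta_k$, and the remaining mass at the origin.

The mean of $q_u$ is $u$. By (9),
$$\mathbb E_{q_u}|v|_\Sigma^2=\frac1\lambda\sum_k2^{k/2}|\Delta_k|_\Sigma\le16C'\tau^2,$$
which gives the second inequality in (6). Moreover, $|v_k|_\Sigma=2^{k/2}/\lambda\le16\tau\sqrt{6d}$.

The atom $v_k$ depends only on $k$ and $\Delta_k$. As $u$ varies, there are therefore at most $2^{2^{k+1}}$ atoms at level $k$. Let $\pi$ assign mass $2^{-k-2}2^{-2^{k+1}}$ to each of them, adding the masses of coinciding atoms. The remaining mass is at least $1/2$, and we place it at the origin. Then
$$\mathrm{KL}(q_u\|\pi)\le\mathbb E_{q_u}\log\frac1{\pi(v)}\le\log2+3\sum_ka_k2^k\le\log2+3\lambda C'\omega=O(\omega^2/\tau^2).$$

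**Type (b).** Put $a=\tau/\omega\le1$. Let $Y$ be $N(0,a^2I)$ conditioned on $\|Y\|_2\le2a\sqrt d$, an event of probability at least $3/4$. Let $q_u$ be the law of $u+Y$. Let $\pi$ be $N(0,a^2I)$ conditioned on the Euclidean ball of radius $3\sqrt d$.

By rotational symmetry, $\mathbb EY=0$ and $\operatorname{Cov}(Y)\preceq a^2I$. Hence $\mathbb E_{q_u}[v^\top Mv]\le\tau^2+a^2\omega^2=2\tau^2$. Comparing densities gives $\mathrm{KL}(q_u\|\pi)\le\log(4/3)+1/(2a^2)$. ∎

## 6. Proof of Theorem 1

We first analyze a single stage.

**Lemma 4.** *Under Assumption 2, Algorithm 2 makes $O((\omega^2+\tau^2\log(2/\delta))/\gamma^2)$ calls. With probability at least $1-\delta$, its output satisfies $f(\hat x)-\min_Xf\le\gamma$.*

*Proof.* Let $u$ minimize $f$ on $X$. Every mean subgradient $h$ satisfies $hh^\top\preceq\Sigma$, so $f(0)-f(u)\le\tau$. This settles the case $\gamma\ge\tau$. In the other case, the number of calls follows from the definition of $T$.

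Let $q=q_u\in\mathcal P$, let $h_t$ be the mean subgradient at $x_t$, and let $y_t(v)=[\kappa\langle g_t,v\rangle]$. Lemma 2 gives $\mathrm{KL}(q\|p_1)\le H$ and
$$\mathrm{KL}(q\|p_{t+1})\le\mathrm{KL}(q\|p_t)+U_t+W_t,\qquad U_t=\mathbb E_qy_t,\quad W_t=\log\mathbb E_{p_t}e^{-y_t}. \tag{10}$$

Both $q$ and $p_t$ are admissible. Conditionally on the past, (4) and Jensen's inequality give
$$\mathbb Ee^{U_t}\le\mathbb E\,\mathbb E_qe^{y_t}\le1+\kappa\langle h_t,u\rangle+C_0\kappa^2\tau^2,$$
$$\mathbb Ee^{W_t}\le1-\kappa\langle h_t,x_t\rangle+C_0\kappa^2\tau^2.$$

Use $1+z\le e^z$, apply (5) to each sequence, and sum (10). Since relative entropy is nonnegative, with probability at least $1-\delta$,
$$\kappa\sum_{t=1}^T\langle h_t,x_t-u\rangle\le H+2L+2C_0\kappa^2\tau^2T.$$
By convexity,
$$f(\hat x)-f(u)\le\frac{H+2L}{\kappa T}+2C_0\kappa\tau^2\le\gamma.\qquad∎$$

*Proof of Theorem 1.* Suppose $F(w_{k-1})-F_*\le\epsilon_{k-1}$. By Lemma 1, the ball used in stage $k$ meets $\mathcal K_*$. Lemma 4 then gives $F(w_k)-F_*\le D_k\gamma_k=\epsilon_k$ with conditional probability at least $1-\delta_k$. Since $\sum_k\delta_k\le\delta$ and $\epsilon_K\le\epsilon$, induction proves the accuracy claim.

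For $k\le K$ we have $\epsilon_{k-1}>\epsilon$, and hence $1/\gamma_k\le2\rho$. Summing the stage costs gives (7).

If $\bar\epsilon=\epsilon_0$, then $1/\gamma_k\le2\rho\,2^{-(K-k)(1-\theta)}$. The total cost is at most a universal multiple of
$$\rho^2\sum_{j\ge0}4^{-j(1-\theta)}\Big(\omega^2+\tau^2\log\frac{4(j+1)^2}{\delta}\Big).$$
For $\theta<1$ this gives (8). ∎

## 7. Proof of Theorem 2

We maintain a second measure $\mu_t$, supported on $X$, with the same mean as $p_t$. Because the means agree, the analysis can charge the noise to $p_t$ and the unknown mean subgradient to $\mu_t$. Occasional accurate estimates let us cut $\mu_t$ when that subgradient is too large.

Dividing $f$, $\gamma$ and $G$ by $\tau$, we assume $\tau=1$. This changes neither $\pi$ nor $H$. We also assume that $X$ is not a single point. Volumes and densities refer to its affine hull.

For a sufficiently large universal constant $A$, set
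$$\ell=\lceil A\log(2+d+G+1/\gamma+1/\delta)\rceil,\qquad L=\log(5/\delta),\qquad \Gamma=H+L,$$
$$\alpha=\frac1{d\ell},\quad m=d^2\ell^2,\quad s=3\sqrt{\frac dm},\quad \bar\gamma=\min\Big\{\gamma,\frac1{d^2\ell^3}\Big\},\quad \kappa=\frac{\bar\gamma\ell}{A},\quad T=\Big\lceil\frac{A\Gamma}{\kappa\bar\gamma}\Big\rceil.$$
These choices give
$$\kappa\le\frac1{Ad^2\ell^2},\qquad \frac{\kappa^2T}{\ell}\le2\Gamma,\qquad T\ge A^2\Gamma d^4\ell^5. \tag{11}$$
We have $A\le\ell$ and $H\le C_0d$, and each of $d,G,1/\gamma,1/\delta$ is at most $e^{\ell/A}$. Thus, for large $A$,
$$4AGe^{-\ell}\le\bar\gamma,\qquad Te^{-\ell/8}\le\delta/5,\qquad 7s\le1. \tag{12}$$

**A robust estimate.** Write $\|e\|_t^2=\operatorname{Var}_{u\sim\mu_t}\langle e,u\rangle$. For an integer $j\ge1$, the procedure $\mathrm{Est}(j)$ uses $72j\ell$ calls at $x_t$. With conditional probability at least $1-e^{-\ell/8}$, its output $\hat h_t$ satisfies
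$$\|\hat h_t-h_t\|_t\le\frac1{\sqrt j},\qquad |\langle\hat h_t-h_t,v\rangle|\le\sqrt{\frac dj}\,|v|_\Sigma\quad\text{for all }v. \tag{13}$$

The procedure is the standard majority rule (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016), applied in the norm
$$N(e)^2=\frac{e^\top\Sigma^{-1}e}{d}+\|e\|_t^2.$$
Form $\ell$ independent means of $72j$ samples each. Return the mean that is the center of the smallest $N$-ball containing more than half of them.

To verify (13), note that a single sample has $\mathbb EN(g-h_t)^2\le2$. Each mean is therefore within $r=1/(3\sqrt j)$ of $h_t$ with probability at least $3/4$. By Hoeffding's inequality, a majority are this close except with probability $e^{-\ell/8}$. In that case the selected ball has radius at most $2r$ and contains one of these good means. Its center is within $3r$ of $h_t$, which implies (13).

**Algorithm 3 (clipped exponential weights with cuts).** Let $\mathcal P$ consist of the pairs $(p,\mu)$ such that $p$ is admissible, $\mu$ is a probability measure on $X$, and the two means agree. Start from $(p_1,\mu_1)=\Pi(\pi,\mathrm{Unif}(X))$. For $t=1,\dots,T$, let $x_t$ be the common mean and do one of the following.

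- **Audit**, with probability $1/m$. Compute $\hat h_t=\mathrm{Est}(m)$. If $\|\hat h_t\|_t>6s$, make a *cut*: condition $\mu_t$ on $\{u:\langle\hat h_t,u-x_t\rangle\le s\}$.
- **Ordinary step**, otherwise. Compute $\hat h_t=\mathrm{Est}(1)$. If $\|\hat h_t\|_t\le2$, make an *update*: average $\ell$ fresh samples to obtain $g_t$, and reweight $p_t$ by $e^{-\phi_t}$, where
$$\phi_t(v)=\kappa\langle\hat h_t,v\rangle+[\kappa\langle g_t-\hat h_t,v\rangle].$$

Apply $\Pi$ to the resulting pair to obtain $(p_{t+1},\mu_{t+1})$. At the end, return the average of $x_t$ over the set $\mathcal U$ of update steps. Return $0$ instead if $\mathcal U$ is empty, if an operation is undefined, or if the number of audits is about to exceed $3T/m$.

The analysis uses the following facts (Lovász and Vempala, 2007, Section 5). A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>z)\le e^{1-z}$. The tail bound gives $\mathbb E|Y|^j\le e\,j!$. Consequently,
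$$\Pr(Y\ge1/6)\ge1/5,\qquad \mathbb Ee^{zY}\le e^{6z^2}\quad(|z|\le1/2). \tag{14}$$

**Lemma 5.** *Under Assumption 3 with $\tau=1$, Algorithm 3 makes $O(\Gamma(\gamma^{-2}+d^4\ell^6))$ calls. With probability at least $1-\delta$, its output satisfies $f(\hat x)-\min_Xf\le\gamma$.*

*Proof.* The cap on audits bounds the number of calls by $O(T\ell)=O(\Gamma/\bar\gamma^2)$, as claimed.

For the accuracy, consider a modified run without the cap, in which any estimate violating (13) is replaced by $h_t$. By (12), a replacement occurs with probability at most $\delta/5$. By (5), there are at most $2T/m+L\le3T/m$ audits except with probability $\delta/5$. Outside these two events, the actual and modified runs agree. We analyze the modified run.

*The comparator.* Let $u_*$ minimize $f$ on $X$. Let $\nu$ be uniform on $X'=u_*+e^{-\ell}(X-u_*)$, and let $\bar u$ be its mean. Every $u\in X'$ satisfies
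$$f(u)\le f(u_*)+2Ge^{-\ell}. \tag{15}$$
Put $q=q_{\bar u}$ and $\Psi_t=\mathsf D((q,\nu)\|(p_t,\mu_t))$. The pair $(q,\nu)$ belongs to $\mathcal P$, so Lemma 2 gives
$$\Psi_1\le H+\alpha d\ell=H+1.$$

No cut removes a point of $X'$. Indeed, at an audit, (12), (13) and (15) give
$$\langle\hat h_t,u-x_t\rangle\le2Ge^{-\ell}+2\sqrt{d/m}\le s\qquad(u\in X').$$
Hence $\Psi_t$ stays finite and all conditionings and projections are defined.

*Log-concavity.* We claim that each $\mu_t$ has a log-affine density on a convex body. The uniform measure has this form, and cuts preserve it.

Suppose the second component $\tilde\mu$ of a pair has this form, and its projection has second component $\mu$ with mean $x$. Since $\mu\ll\tilde\mu$, the point $x$ is interior to the support of $\tilde\mu$. Some exponential tilt $\mu'$ of $\tilde\mu$ therefore has mean $x$, and
$$\mathrm{KL}(\mu\|\tilde\mu)=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\tilde\mu).$$
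Replacing $\mu$ by $\mu'$ keeps the pair in $\mathcal P$, so optimality forces $\mu=\mu'$. This proves the claim. In particular, (14) applies to standardized linear functions under $\mu_t$.

*Cuts.* By (14), a cut removes at least one fifth of the mass of $\mu_t$. It leaves $X'$ intact, so Lemma 2 gives
$$\Psi_{t+1}\le\Psi_t-\alpha/5. \tag{16}$$

*Updates.* Put $y_t(v)=\phi_t(v)-\kappa\langle h_t,v\rangle$ and $b=\kappa\langle\hat h_t-h_t,v\rangle$. Then
$$y_t(v)=[\kappa\langle g_t-h_t,v\rangle]_{[b-1,b+1]}.$$
For $v\in\mathcal V$, Lemma 3, (11) and (13) give $|b|\le\kappa C_0d\le1/2$.

Define $U_t,W_t$ from $y_t$ as in (10), and set both to zero at steps without an update. Conditionally on everything before $g_t$ is drawn, (4) bounds both $\mathbb Ee^{U_t}$ and $\mathbb Ee^{W_t}$ by $1+C_0\kappa^2/\ell$. By (5) and (11), with probability at least $1-2\delta/5$,
$$\sum_t(U_t+W_t)\le4C_0\Gamma+2L. \tag{17}$$

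Every pair in $\mathcal P$ satisfies $\mathbb E_p\langle h_t,v\rangle=\mathbb E_\mu\langle h_t,u\rangle$. The objective of the projection therefore changes only by a constant if we project the following pair instead:
$$\tilde p\propto e^{-y_t}p_t,\qquad \tilde\mu\propto e^{-\kappa\langle h_t,u\rangle/\alpha}\mu_t.$$
At an update, $\|h_t\|_t\le3$, so $\kappa\|h_t\|_t/\alpha\le1/2$. Lemma 2 and (14) yield
$$\begin{aligned}
\Psi_{t+1}-\Psi_t&\le U_t+W_t+\kappa\langle h_t,\bar u-x_t\rangle+\alpha\log\mathbb E_{\mu_t}e^{-\kappa\langle h_t,u-x_t\rangle/\alpha}\\
&\le U_t+W_t-\kappa\big(f(x_t)-f(\bar u)\big)+\frac{6\kappa^2\|h_t\|_t^2}{\alpha}.
\end{aligned} \tag{18}$$
Steps with neither a cut nor an update leave $\Psi_t$ unchanged.

*Counting steep steps.* Call step $t$ *steep* if $\|h_t\|_t>7s$. Let $S$ be the number of steep steps and $J$ the number of cuts. By (13), every audited steep step produces a cut, and every ordinary step that is not steep produces an update.

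Steepness is determined before the audit coin is tossed. An indicator $I$ with conditional mean $a$ satisfies $\mathbb Ee^{-I}\le e^{-a/2}$. Hence (5) shows that, with probability at least $1-\delta/5$,
$$J\ge\frac S{2m}-L,\qquad\text{and so}\qquad \frac{\alpha J}5\ge\frac S{10d^3\ell^3}-L. \tag{19}$$

By (11), for $A\ge33$, the last terms in (18) sum to at most
$$\frac{6\kappa^2}{\alpha}(49s^2T+9S)\le5292\,\Gamma+\frac S{20d^3\ell^3}. \tag{20}$$
Also, $\kappa T(f(\bar u)-f(u_*))\le\Gamma$ by (12) and (15).

Now sum (16) and (18), insert (17), (19) and (20), and use $\Psi_{T+1}\ge0$. We obtain
$$\kappa\sum_{t\in\mathcal U}\big(f(x_t)-f(u_*)\big)+\frac S{20d^3\ell^3}\le C_1\Gamma, \tag{21}$$
where $C_1$ is universal and does not depend on $A$.

For large $A$, (11) and (21) give $S\le T/4$. There are also at most $3T/m\le T/4$ audits. Thus $|\mathcal U|\ge T/2$, and convexity gives
$$f(\hat x)-f(u_*)\le\frac{2C_1\Gamma}{\kappa T}\le\frac{2C_1\bar\gamma}{A}\le\gamma.$$
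The exceptional probabilities sum to at most $\delta$. ∎

*Proof of Theorem 2.* Repeat the induction in Section 6 with Lemma 5 in place of Lemma 4. After undoing the normalization, stage $k$ costs
$$O\left(\frac{\omega^2+\tau^2\log(5/\delta_k)}{\gamma_k^2}+\Big(\frac{\omega^2}{\tau^2}+\log\frac5{\delta_k}\Big)d^4\ell_k^6\right),$$
where $\ell_k=O(\log(2+d+G/\tau+\tau\rho+K/\delta))$. The first terms sum as before. Since $\omega^2\le d\tau^2$, each second term is $O(d^5\ell_k^7)$. ∎

## 8. Proof of Theorem 3

A linear change of variables makes $\Sigma=I$ and preserves $\omega$ and $\tau$. Put $r=\rho\epsilon/2$ and $w_0=0$.

Our oracles return a subgradient $h$ plus independent $N(0,I/2)$ noise. They satisfy Assumption 2 whenever $\|h\|_2^2\le1/2$. Each instance has initial gap $2\epsilon$, and each point with gap $e$ satisfies
$$\operatorname{dist}(w,\mathcal K_*)\le\rho\min\{\epsilon,e\}\le ce^\theta. \tag{22}$$
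Thus the LGC holds at all levels. We may assume that the algorithm makes exactly $T$ calls.

**Part 1.** Choose $u_0$ with $\|u_0\|=1$ and $\|u_0\|_2=\tau$. On the segment $\mathcal K=[-ru_0,ru_0]$, let
$$F_\pm(w)=\pm\langle z,w\rangle,\qquad z=\frac{4u_0}{\rho\tau^2}.$$
Both functions have range $[-2\epsilon,2\epsilon]$ and satisfy (22). Their $\epsilon$-optimal sets are disjoint. Since $\rho\tau\ge\rho\omega/\sqrt d\ge100$, we have $\|z\|_2^2\le1/2$.

The relative entropy between the two transcripts is $64T/(\rho\tau)^2$. The Bretagnolle–Huber inequality gives
$$2\delta\ge\tfrac12\exp\big(-64T/(\rho\tau)^2\big).$$
This proves Part 1, because $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$.

**Part 2.** Draw $Z\sim N(0,I)$, and put $a=16/(\rho\omega)$ and $z=aZ$. On $\mathcal K=r\mathcal B$, define
$$F_z(w)=\max\{-\langle z,w\rangle,-2\epsilon\}.$$
The oracle has mean $-z$ if $\langle z,w\rangle<2\epsilon$, and mean $0$ otherwise. Set
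$$p_0=\exp\Big(-\frac{\omega^2}{512\tau^2}\Big)\le(2d)^{-8}.$$

Call $Z$ *valid* if $\|Z\|_*\ge\omega/2$ and $\|Z\|_2^2\le16d$. The dual norm is $\tau$-Lipschitz in the Euclidean metric. Gaussian concentration and Markov's inequality therefore show that $Z$ is valid with probability at least $1-p_0-1/16>0.9$.

For valid $Z$ we have $\|z\|_2^2\le4096d/(\rho\omega)^2\le1/2$. There is also a point $w^\circ\in\mathcal K$ with $\langle z,w^\circ\rangle\ge4\epsilon$, so $F_*=-2\epsilon$. From a point with gap $e$, moving the fraction $e/(2\epsilon+e)$ of the way to $w^\circ$ reaches $\mathcal K_*$. Since $\mathcal K$ has diameter $\rho\epsilon$, this proves (22).

Let $\mathbb P$ be the joint law of $Z$ and the run. Denote the queries by $x_1,\dots,x_T$ and the output by $x_{T+1}$. Correctness on valid instances implies
$$\mathbb P(\langle z,x_{T+1}\rangle\ge\epsilon)\ge0.9\cdot\tfrac78>\tfrac34. \tag{23}$$

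Suppose that $Ta^2\le2^{-11}$. Let $\mathbb Q$ be the law obtained when the oracle has mean $-z$ at every point. Under $\mathbb Q$, Gaussian conditioning on all $T$ responses gives $Z=\hat Z+Z'$, where
$$\hat Z\sim N(0,\beta I),\qquad Z'\sim N(0,(1-\beta)I),\qquad \beta=\frac{2Ta^2}{1+2Ta^2}\le2^{-10}.$$
The vector $Z'$ is independent of the responses and of the algorithm's randomness.

Since $\mathbb E\|\hat Z\|_*\le\omega/32$, Gaussian concentration gives
$$\mathbb Q(\|\hat Z\|_*>\omega/16)\le e^{-\omega^2/(2\tau^2)}\le p_0.$$
Each $x_t$ is independent of $Z'$ and satisfies $\|x_t/r\|_2\le\tau$. Hence $\mathbb Q(\langle Z',x_t/r\rangle\ge\omega/16)\le p_0$. As $\epsilon=ar\omega/8$, we conclude that
$$\mathbb Q(\langle z,x_t\rangle\ge\epsilon)\le2p_0\qquad(t\le T+1). \tag{24}$$

The two oracles differ only where $\langle z,x_t\rangle\ge2\epsilon$. At such a point, the relative entropy between their responses is $\|z\|_2^2$. By the chain rule, the Cauchy–Schwarz inequality and (24),
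$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le Ta^2\big(\mathbb E\|Z\|_2^4\big)^{1/2}\sqrt{2p_0}\le2^{-11}\cdot2d\sqrt{2p_0}\le2^{-13}.$$
Pinsker's inequality and (24) now bound the left side of (23) by $2^{-7}+2p_0\le2^{-6}$. This is a contradiction. Therefore $T>2^{-11}/a^2=2^{-19}\rho^2\omega^2$.

Finally, if the condition of Part 2 fails, then $\omega^2<2^{12}\tau^2\log(2d)$. In that case Part 1 alone gives both concluding claims. ∎

## 9. Conclusion

Under a second moment bound $\Sigma$, local growth in any norm yields an oracle complexity governed by the Gaussian width of the unit ball. The confidence level multiplies only the largest directional second moment. For $\theta<1$ and growth on the initial sublevel set, this determines the minimax complexity up to a factor depending on $\theta$, when $\rho\omega\ge100\sqrt d$ and $\delta\le1/(8d)$.

Two limitations remain. The prior of Lemma 3 may have exponentially many atoms, so efficient implementation requires further work. The additive term in Theorem 2 is large, and we make no claim that it is optimal.
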